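# A universal data stream summary: the calibrated sample and its applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

The count-min sketch recovers a streamed vector $a\in\mathbb Z^n$ to within $\varepsilon\|a\|_1$ in the maximum norm. We study the same task in an arbitrary norm, scaled so that coordinate vectors have length at most one. We prove that one summary is universal for it: the *calibrated sample*, a random sample reweighted with the help of a linear sketch. Every one-pass, $S$-bit algorithm for general turnstile streams of polynomial length can be replaced by a calibrated sample of $O(S\log^5(n/\varepsilon_0))$ bits. The replacement has error $O(\varepsilon)$ in every norm in which the algorithm has error $\varepsilon\ge\varepsilon_0$, and it is not told the norm. This characterizes the space needed in every norm, up to logarithmic factors in space and a constant factor in error. The results concern working memory: running time, random bits and fixed tables are not charged.

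## 1. Introduction

Let $a$ be a vector of $n$ integers that starts at zero and is modified by a stream of updates, where the update $(i,c)$ adds $c$ to $a_i$. An algorithm reads the stream once and keeps a small summary. At the end it must produce a stand-in $\hat a$ for the data. The use intended for $\hat a$ determines a norm, and the requirement is that, with probability $2/3$,

$$\|\hat a-a\|\le\varepsilon\|a\|_1 .$$

Point queries correspond to the maximum norm, and range queries to the largest absolute sum over an interval. Other choices give the earth mover distance between histograms, kernel distances between distributions, and the cut and spectral norms of a graph.

Cormode and Muthukrishnan [6] showed that for point and range queries this problem needs space proportional only to $1/\varepsilon$, where earlier sketches used $1/\varepsilon^2$. They also argued that a single summary should serve many kinds of query. Recently Bulánek, Kumar, Meka, Nelson and Sarlós [4] extended the approach to the rows of any matrix with a suitable factorization. These results leave three gaps.

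- They give sufficient conditions for a small sketch. For a new family of queries, nothing excludes a much better sketch built on another principle.
- They bound the error of one query at a time. A norm can involve exponentially many queries, and this can change the exponent. One sketch of size about $1/\varepsilon$ answers any given query of Euclidean length one, while answering all of them together takes about $1/\varepsilon^2$ in high dimension (Section 5).
- Each new use of a sketch comes with its own estimation procedure.

We close these gaps, up to logarithmic factors, with the *calibrated sample*. It consists of a sample of the data, some exact linear counters, and a Gaussian projection of fixed features of the items. The counters and the features form its *design*. We prove the following.

1. Its error in any norm is bounded by a Gaussian average, which we call the *risk* of the design (Theorem 1).
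2. Every streaming algorithm, linear or not, gives rise to a design of nearly the same size. Its risk is at most a constant times the error of the algorithm, in all norms at once (Theorem 2).
3. Consequently the least attainable risk characterizes the space needed for each norm (Theorem 3).
4. The estimate is a single sparse vector, computed without reference to the norm (Corollary 1).

Some qualifications apply.

- Items 2–4 lose a constant factor in the error and logarithmic factors in the space. They apply to errors above a resolution $\varepsilon_0$, which is fixed in advance and enters the space only through its logarithm.
- Item 2 is stated for streams in which entries may be negative. For algorithms that require non-negative entries, the loss in error is $O(\sqrt{\log n})$.
- The design is a table that does not depend on the stream. We do not charge for it, and we do not claim that it can be found quickly.

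Section 2 fixes the model and the tools. Section 3 defines the summary, and Section 4 proves its accuracy and universality. Section 5 derives nearly tight bounds for two families of problems. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Preliminaries

Throughout, $n\ge2$. A *norm* means a seminorm $\|\cdot\|$ on $\mathbb R^n$ with $\|e_i\|\le1$ for all $i$, so that $\|x\|\le\|x\|_1$. A single query $q\in[-1,1]^n$ is the special case $\|x\|=|\langle q,x\rangle|$. We write $|x|$ for Euclidean length, $H[x]$ for $x^{\mathsf T}Hx$, and $\mathbb R^C$ for the vectors supported on $C$. PSD means positive semidefinite.

Streams have at most $N\ge n$ updates, each an integer of magnitude at most $N$. Entries may become negative; this is the *general* turnstile case of [6]. An algorithm has $S\ge1$ bits of memory, and free read-only access to random bits and fixed tables.

An algorithm *achieves error $\varepsilon$* in a norm if some function $\hat a$ of its final memory and random bits satisfies $\|\hat a-a\|\le\varepsilon\|a\|_1$ with probability at least $2/3$ on each stream. A *real linear sketch* is a random matrix $A$. Its error is defined in the same way, for all $a\in\mathbb R^n$, with $\hat a$ a function of $A$ and $Aa$.

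For a matrix $U$ with $n$ rows, let $\ell(U)=\mathsf E\|Ug\|$, where $g$ is a standard Gaussian vector. We use the following standard facts [1,14].

- $\ell$ is a seminorm, and $\ell(UA)\le\|A\|_{\rm op}\,\ell(U)$. Hence, for positive definite $H$,

$$H[Zu]\le b^2|u|^2\ \text{ for all }u\quad\Longrightarrow\quad \ell(UZ)\le b\,\ell(UH^{-1/2}).\tag{1}$$

- The number $\sigma_*=\max_{|u|=1}\|Uu\|$ is at most $\sqrt{\pi/2}\,\ell(U)$. So is $\mathsf E\|U\xi\|$ for a vector $\xi$ of independent random signs.
- The variable $\|Ug\|$ has variance at most $\sigma_*^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2\sigma_*^2}$.
- (Anderson's inequality.) $\Pr[\|Ug-y\|\le t]\le\Pr[\|Ug\|\le t]$ for every $y$.

These facts imply

$$\Pr[\|Ug\|\le t]\ge\tfrac14\quad\Longrightarrow\quad\ell(U)\le8t.\tag{2}$$

Indeed, $\|Ug\|$ dominates the absolute value of a Gaussian of variance $\sigma_*^2$, so $\sigma_*\le3.2t$. Chebyshev's inequality then gives $\ell(U)\le t+2\sigma_*$.

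We also use the matrix Chernoff bounds [17, Section 5.1]. Let $X$ be a sum of independent $n\times n$ PSD matrices, each of operator norm at most $\beta$. Then

$$\mathsf EX\preceq I\ \Rightarrow\ \mathsf E\lambda_{\max}(X)\le1.72+\beta\ln n,\qquad \mathsf EX=I\ \Rightarrow\ \Pr[\lambda_{\min}(X)\le\tfrac12]\le ne^{-1/(8\beta)}.\tag{3}$$

From now on $\beta=1/(8\ln(30n))$.

Finally, we need two known sketches. Let $1\le s\le n$. A *signed sample* of $a\ne0$ is the vector $\operatorname{sign}(a_i)e_i$, with $i$ drawn with probability $|a_i|/\|a\|_1$.

- The sampler of Jayaram and Woodruff [10] uses $O(\log^2N)$ bits, given free randomness. It succeeds with constant probability, and then returns an index whose distribution is correct up to an arbitrarily small inverse polynomial in $N$. In the same space it estimates the sampled entry within a factor $1\pm\frac12$, except with inverse polynomial probability. So $O(s\log^2N)$ bits yield $2s$ independent signed samples, up to total variation distance $0.01$.
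- Using $O(s\log N)$ bits, one can estimate $\|a\|_1$ within a factor $1\pm1/(2\sqrt s)$ with probability $0.99$ [12].

## 3. Calibrated samples

### 3.1. Data structure

A *design of size $s$* is a pair $(B,V)$ of $n\times n$ matrices such that

$$\operatorname{rank}B\le s,\qquad |Ve_i|^2\le\beta\quad\text{for all }i.$$

The part $Ba$ of the data will be tracked exactly, and $Ve_i$ is the feature vector of item $i$. Write $B=B_0B_1$, where $B_0$ consists of at most $s$ columns of $B$ and $B_1$ has entries in $[-1,1]$. By Cramer's rule, a basis of columns of maximum volume has this property. Let $\Gamma$ be an $s\times n$ matrix of independent standard Gaussians.

The calibrated sample stores

1. the vector $B_1a$;
2. the vector $\Gamma Va$;
3. the sketches that provide $2s$ signed samples and an estimate $\nu$ of $\|a\|_1$.

All random components are independent.

For a list $T$ of items, with repetitions allowed, let $E_T$ be the matrix whose columns are the corresponding vectors $e_i$. Put

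$$G_T=I+E_T^{\mathsf T}V^{\mathsf T}VE_T .$$

The *risk* of the design in a given norm is

$$\rho_s(B,V)=\frac1s\ \max_{1\le|T|\le2s}\ \ell\big((I-B)E_T\,G_T^{-1/2}\big).\tag{4}$$

To interpret (4), give the items of $T$ independent standard Gaussian weights, and observe the weighted sum of their features with unit Gaussian noise. The remaining uncertainty in the weights has covariance $G_T^{-1}$. The risk measures the part of this uncertainty that the exact counters do not remove.

### 3.2. Update procedure

On the update $(i,c)$, add $cB_1e_i$ to the first vector, add $c\Gamma Ve_i$ to the second, and pass the update to the remaining sketches. The entries of $B_1$ and $\Gamma V$ are rounded beforehand to a sufficiently small precision $N^{-O(1)}$. The total space is $O(s\log^2N)$ bits.

## 4. Approximate recovery using calibrated samples

### 4.1. Recovery from a given design

*Estimation procedure*

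If $\nu=0$, return $0$. Otherwise arrange the signed samples as the columns of two $n\times s$ matrices $Z$ and $Y$. Put

$$\alpha=\nu/s,\qquad b=Z\mathbf 1,\qquad r=a/\alpha-b.$$

Thus $\alpha b$ is the ordinary sampling estimate, and $\alpha r$ is its unknown error. The stored counters determine $\Gamma Vr$, so we can compute

$$\hat v=\tfrac1s\Gamma^{\mathsf T}\Gamma Vr,$$

which estimates $v=Vr$. We fit $\hat v$ by ridge regression on the features of the second sample. With $M=VY$ and $L=M^{\mathsf T}(I+MM^{\mathsf T})^{-1}$, return

$$\hat a=Ba+\alpha(I-B)(b+YL\hat v).$$

**Theorem 1.** *For every design of size $s\le n$, every norm and every stream, with probability at least $2/3$,*

$$\|\hat a-a\|\le\big(200\,\rho_s(B,V)+1/N\big)\|a\|_1 .$$

**Proof.** Assume $a\neq0$ and write $\rho=\rho_s(B,V)$. Ignore rounding for the moment. At a cost of $0.02$ in probability, the samples are exact and $\nu$ is accurate. Then $\alpha\le1.5\|a\|_1/s$, and $\eta=\|a\|_1/\nu-1$ satisfies $|\eta|\le1/\sqrt s$. With $\mu=a/\|a\|_1$,

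$$r=(s\mu-b)+\eta s\mu,\qquad \mathsf Eb=s\mu.$$

Put $\Phi=(I-B)(I-YLV)$ and $\Psi=(I-B)YL$. Then

$$a-\hat a=\alpha\big(\Phi r-\Psi(\hat v-v)\big).\tag{5}$$

Let $W=I+\mathsf E\,MM^{\mathsf T}$. Apply (3) to $W^{-1/2}(I+MM^{\mathsf T})W^{-1/2}$, splitting the deterministic term $W^{-1}$ into $\lceil1/\beta\rceil$ equal summands. Except with probability $1/30$,

$$I+MM^{\mathsf T}\succeq W/2 .$$

Fix such a $Y$, and fix $\nu$.

*The first term of (5).* Let $\kappa=\|W^{-1/2}VZ\|_{\rm op}^2$. By (3), $\mathsf E\kappa\le2$. For $u\in\mathbb R^s$, put $y=VZu$ and $x=(u,-Ly)$. Then $\Phi Zu=(I-B)[Z\ Y]x$, and

$$|x|^2+|V[Z\ Y]x|^2=|u|^2+|Ly|^2+|y-MLy|^2=|u|^2+(I+MM^{\mathsf T})^{-1}[y]\le(1+2\kappa)|u|^2 .$$

Up to signs of columns, $[Z\ Y]$ is a matrix $E_T$ with $|T|=2s$. Hence (1) gives $\ell(\Phi Z)\le\sqrt{1+2\kappa}\,s\rho$, and so $\mathsf E\,\ell(\Phi Z)\le\sqrt5\,s\rho$. Symmetrization and Jensen's inequality give, respectively,

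$$\mathsf E\|\Phi(s\mu-b)\|\le2\sqrt{\pi/2}\ \mathsf E\,\ell(\Phi Z),\qquad \|\Phi s\mu\|\le\mathsf E\|\Phi Z\mathbf 1\|\le\sqrt{\pi s/2}\ \mathsf E\,\ell(\Phi Z).$$

Therefore $\mathsf E\|\Phi r\|\le9s\rho$.

*The second term of (5).* For every $u$,

$$|Lu|^2+|MLu|^2=\big(MM^{\mathsf T}(I+MM^{\mathsf T})^{-1}\big)[u]\le|u|^2 ,$$

so $\ell(\Psi)\le s\rho$ by (1). Given $v$, split the rows of $\Gamma$ into components parallel and orthogonal to $v$. This shows that $\hat v-v$ is distributed as

$$(|\zeta|^2/s-1)\,v+(|v||\zeta|/s)\,g^\perp,$$

where $\zeta\in\mathbb R^s$ and $g^\perp\in v^\perp$ are independent standard Gaussians. Thus

$$\mathsf E_\Gamma\|\Psi(\hat v-v)\|\le(\sqrt\pi+1)\,|v|\,\ell(\Psi)/\sqrt s .$$

Also $\mathsf E|v|\le\sqrt{s\beta}+|\eta|s\sqrt\beta\le\sqrt s$. So the second term has expected norm at most $3s\rho$.

By (5), the expected error is at most $18\rho\|a\|_1$. It exceeds $180\rho\|a\|_1$ with probability at most $0.1$.

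*Rounding.* Lists of length one in (4) give $\|Be_i\|\le1+2s\rho$. We also have $\|\Psi u\|\le2s\rho|u|$, and $\|\Gamma\|_{\rm op}\le N^{O(1)}$ with probability $0.99$. A precision of $N^{-O(1)}$ therefore changes $\hat a$ by at most $(\rho+1/N)\|a\|_1$. The failure probabilities sum to less than $1/3$. $\square$

### 4.2. Matching an arbitrary algorithm

The following converse is our main result.

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Let $0<\varepsilon_0\le1/2$ and $N\ge(n/\varepsilon_0)^{c_0}$. For every $S$-bit algorithm there are a set $C$ of*

$$O\big(S\log n\,\log^2(1/\varepsilon_0)\big)$$

*items and a design $(B,V)$, with the range of $B$ contained in $\mathbb R^C$, such that the following holds. In every norm in which the algorithm achieves an error $\varepsilon\ge\varepsilon_0$,*

$$\rho_s(B,V)=O(\varepsilon)\qquad\text{whenever }\max(1,|C|)\le s\le n .$$

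*The implied constants are absolute. The same holds for a real linear sketch with $m\ge1$ rows, with $m\log(n/\varepsilon_0)$ in place of $S$.*

The proof has two steps. We first replace the algorithm by a random linear measurement with Gaussian noise. We then remove the randomness from the choice of measurement.

Let $w$ be a nonzero vector of non-negative integers, and let $D_w=\operatorname{diag}(1/w_i)$ on its support. For a PSD matrix $K$, define

$$\operatorname{err}(K,w)=\ell\big((D_w+K)^{-1/2}\big),$$

where the matrices are restricted to the support of $w$. Suppose that $a\sim\mathcal N(0,\operatorname{diag}w)$ and we observe $K^{1/2}a+g$. Then $\operatorname{err}(K,w)$ is the expected error of the posterior mean.

**Lemma 1.** *Under the hypotheses of Theorem 2 there is a bounded random PSD matrix $J$, not depending on the norm, with two properties.*

*(a) $\mathsf E\ln\det(I+J)\le\Lambda$. Here $\Lambda=6S+1$ for an algorithm, and $\Lambda=O(m\log(n/\varepsilon_0))$ for a linear sketch.*

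*(b) If error $\varepsilon\ge\varepsilon_0$ is achieved in a norm, then for every $w$ with $\|w\|_1\le3n$,*

$$\Pr\big[\operatorname{err}(J,w)\le820\,\varepsilon\|w\|_1\big]\ge2/5.$$

**Proof.** Let $c$ be a large constant, and set

$$k=\lceil2c^4n^4/\varepsilon_0^2\rceil^3,\qquad\sigma=c\sqrt n\,k^{1/3},\qquad\theta=cn\sigma/\varepsilon_0 .$$

Then $\theta^2/k\le1/(2n)$.

Draw independent standard Gaussian vectors $x_1,\dots,x_k\in\mathbb R^n$. Feed the algorithm $k$ batches of $n$ updates. Batch $j$ adds $kx_j$, rounded to integers and clipped to $[-N,N]$. Let $\tau$ consist of the random bits and the memory contents after each batch.

Fixing $\tau$ imposes a separate constraint on each $x_j$. So, given $\tau$, the vectors $x_j$ are independent. Let $\Sigma_j$ be their conditional covariances, and define

$$\Sigma=\textstyle\sum_j\Sigma_j,\qquad J=\theta^2(\Sigma+\sigma^2I)^{-1}.$$

(a) The relative entropy of the conditional law of $x_j$ with respect to $\mathcal N(0,I)$ has mean at most $S\ln2$. This is because the mean is the mutual information between $x_j$ and the next memory state, given the past. Since Gaussians maximize entropy for a given covariance, this relative entropy is at least

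$$\psi(\Sigma_j)=\tfrac12(\operatorname{tr}\Sigma_j-n-\ln\det\Sigma_j).$$

By convexity, $\mathsf E\,\psi(\Sigma/k)\le S\ln2$.

An eigenvalue $\lambda$ of $\Sigma/k$ contributes at most $\ln(1+1/(2n\lambda))$ to $\ln\det(I+J)$. For $\lambda\ge1/2$ this is at most $1/n$. For $\lambda<1/2$ it is at most $\ln(1/\lambda)\le4(\lambda-1-\ln\lambda)$. Thus $\ln\det(I+J)\le1+8\psi(\Sigma/k)$, which proves (a).

(b) Independently draw $a\sim\mathcal N(0,\operatorname{diag}w)$ and $\zeta\sim\mathcal N(0,I)$, and put

$$y=\textstyle\sum_jx_j-\sigma\zeta-\theta a .$$

End the stream with a batch that subtracts $ky$, rounded and clipped. For large $c_0$, the stream has at most $N$ updates, and with probability $0.99$ nothing is clipped. The final vector is then $k\theta a'$, where each entry of $a'-a-(\sigma/\theta)\zeta$ has magnitude at most $1/\theta$.

By Markov's inequality, each of the bounds $\|a'-a\|_1\le\varepsilon_0$ and $\|a\|_1\le100\|w\|_1$ holds with probability $0.99$. The algorithm's answer, divided by $k\theta$, is a function of $(\tau,y)$. It is within $t=102\varepsilon\|w\|_1$ of $a$ with probability at least $2/3-0.03$.

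Now condition on $\tau$, and replace the $x_j$ one at a time by Gaussians with the same conditional means and covariances. For measurable $f:\mathbb R^n\to[0,1]$, the function $u\mapsto\mathsf Ef(u-\sigma\zeta)$ has third derivative $O(\sigma^{-3})$ in every unit direction. By Taylor's theorem, the $j$th replacement changes the law of $\sum_jx_j-\sigma\zeta$ by $O(\sigma^{-3}\,\mathsf E[|x_j|^3\mid\tau])$ in total variation. The expected total change is $O(kn^{3/2}/\sigma^3)\le0.01$.

After the replacement, the estimate still succeeds with probability more than $0.62$. Moreover, the posterior of $a$ given $(\tau,y)$ is now Gaussian with covariance $(D_w+J)^{-1}$. Let

$$p(J)=\Pr_g\big[\|(D_w+J)^{-1/2}g\|\le t\big].$$

Anderson's inequality gives $\mathsf E\,p(J)\ge0.62$. Hence $p(J)\ge1/4$ with probability at least $2/5$, and (2) proves (b).

For a linear sketch $A$, we may assume that the rows are orthonormal. Apply it to $a'=a+\sigma'\zeta$ with $\sigma'=\varepsilon_0/(100n)$. This observation is already Gaussian, with $J=A^{\mathsf T}A/\sigma'^2$. Part (a) is immediate, and (b) follows as above. $\square$

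It would not work simply to replace $J$ by $\mathsf EJ$. If $J$ measures a random subspace very precisely, then $\mathsf EJ$ can measure everything very precisely. Instead we build a fixed matrix $K$ in rounds. Each round costs little and halves the error in excess of a constant multiple of the error of $J$.

For a set $C$, let $I_C$ be the coordinate projection onto $\mathbb R^C$. For $i\notin C$, define

$$d_i(K,C)=\min_{c\in\mathbb R^C}\,(K+I_C)[e_i-c].$$

This will be the squared length of the feature vector of item $i$. It does not increase when $C$ grows. The Schur complement formula for principal submatrices gives

$$1+d_i(K,C)=\det(I+K)_{C\cup\{i\}}\big/\det(I+K)_C.\tag{6}$$

**Lemma 2.** *Let $J$ be a bounded random PSD matrix with $\mathsf E\ln\det(I+J)\le\Lambda$, and let $0<\delta\le1/72$. Given a PSD matrix $K$ and a set $C_0$, there are a PSD matrix $K'$ and a set $C\supseteq C_0$, with $|C|\le|C_0|+\Lambda/\delta$, such that:*

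*(a) for $i\notin C$, we have $1+d_i(K',C)\le(1+72\delta)(1+d_i(K,C_0))$;*

*(b) for every norm, every $t$, and every $w$ whose support contains $C$,*

$$\Pr[\operatorname{err}(J,w)\le t]\ge\tfrac25\quad\Longrightarrow\quad\operatorname{err}(K',w)\le6t+\tfrac12\operatorname{err}(K,w).$$

**Proof.** *Choosing $C$.* Consider the potential

$$f(C)=\mathsf E\ln\det(I+K+J)_C-\ln\det(I+K)_C .$$

Since $I+K\succeq I$, we have $0\le f(C)\le\mathsf E\ln\det(I+J)_C\le\Lambda$. Starting from $C_0$, add an item as long as doing so increases $f$ by more than $\delta$. At most $\Lambda/\delta$ items are added.

For the resulting $C$ and $i\notin C$, write $d_i=d_i(K,C)$ and $\Delta_i=d_i(K+J,C)-d_i\ge0$. By (6),

$$\mathsf E\ln\big(1+\Delta_i/(1+d_i)\big)\le\delta.$$

Call $i$ *exposed* if $\Delta_i>1+d_i$. Since $\min(x,1)\le2\ln(1+x)$ for $x\ge0$,

$$\Pr[i\text{ is exposed}]\le2\delta,\qquad\mathsf E\min(\Delta_i,1+d_i)\le2\delta(1+d_i).\tag{7}$$

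*Choosing $K'$.* Let $P=K+I_C$, and let $\tilde e_i=e_i-c_i$ attain the minimum that defines $d_i$. Then $\tilde e_i$ is $P$-orthogonal to $\mathbb R^C$, so

$$\Delta_i=\min_{c\in\mathbb R^C}\big(P[c]+J[\tilde e_i-c]\big).\tag{8}$$

Define a linear map $R$, depending on $J$, as follows.

- $R$ vanishes on $\mathbb R^C$.
- If $i$ is exposed, then $R\tilde e_i=\tilde e_i$.
- Otherwise $R\tilde e_i$ is the minimizer in (8).

Thus subtracting $R\tilde e_i$ hides item $i$ from $J$, either by cancelling it or by compensating for it inside $C$. Define $K'$ by

$$K'[z]=K[z]+36\,\mathsf E\big(P[Rz]+J[z-Rz]\big).$$

In both cases, $P[R\tilde e_i]+J[\tilde e_i-R\tilde e_i]\le\min(\Delta_i,1+d_i)$. Hence (7) gives

$$d_i(K',C)\le(K'+I_C)[\tilde e_i]\le d_i+72\delta(1+d_i).$$

Since $d_i\le d_i(K,C_0)$, this proves (a).

*Bounding the error.* Fix the norm, $t$ and $w$, and write $D=D_w$. We work in the space of vectors supported on the support of $w$, which $R$ maps into itself.

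For $i\notin C$, the entry $(Rz)_i$ equals $z_i$ if $i$ is exposed, and is zero otherwise. On $C$ we have $1/w_i\le1$. Therefore

$$(D+K)[Rz]\le P[Rz]+\sum_{i\text{ exposed}}z_i^2/w_i .$$

Using (7) and $2\delta\le1/36$, we obtain

$$\mathsf E\big((D+K)[Rz]+J[z-Rz]\big)\le\tfrac1{36}(D+K')[z].\tag{9}$$

Let $U=(D+K')^{-1/2}$, so that $\operatorname{err}(K',w)=\ell(U)$. Define a random PSD matrix $F$ by

$$F[u]=(D+K)[RUu]+J[(I-R)Uu].$$

By (9), $\mathsf EF\preceq I/36$.

Call $J$ *good* if $\operatorname{err}(J,w)\le t$. For good $J$, let $\Pi$ be the projection onto the eigenspaces of $F$ with eigenvalue at most $1$. Otherwise let $\Pi=0$. In either case $\Pi\succeq\mathbf 1_{\rm good}I-F$, so

$$\mathsf E\Pi\succeq(\tfrac25-\tfrac1{36})I\succeq\tfrac13I .$$

It follows that

$$\ell(U)\le3\,\ell(U\,\mathsf E\Pi)\le3\,\mathsf E\,\ell\big((I-R)U\Pi\big)+3\,\ell\big(\mathsf E[RU\Pi]\big).\tag{10}$$

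For the first term, let $z=U\Pi u$. Then

$$(D+J)[z-Rz]\le2D[z]+2D[Rz]+J[z-Rz]\le2|u|^2+2F[\Pi u]\le4|u|^2 .$$

By (1), $\ell((I-R)U\Pi)\le2\operatorname{err}(J,w)\le2t$ when $J$ is good. Otherwise this quantity is zero.

For the second term, Jensen's inequality gives

$$(D+K)\big[\mathsf E[RU\Pi]\,u\big]\le\mathsf EF[\Pi u]\le\mathsf EF[u]\le|u|^2/36 .$$

By (1), $\ell(\mathsf E[RU\Pi])\le\operatorname{err}(K,w)/6$. Substituting both bounds into (10) proves (b). $\square$

The norm and the vector $w$ enter this proof only through the analysis. They play no part in choosing $C$ or $K'$, which is why one design serves all norms.

**Proof of Theorem 2.** Take $J$ and $\Lambda$ from Lemma 1. Put $h=\lceil\log_2(1/\varepsilon_0)\rceil$ and $\delta=\beta/(144h)$. Apply Lemma 2 for $h$ rounds, starting from the zero matrix and the empty set. The final $K$ and $C$ satisfy

$$|C|\le144h^2\Lambda/\beta,\qquad d_i(K,C)\le(1+72\delta)^h-1\le\beta\quad(i\notin C).$$

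Initially $\operatorname{err}(0,w)\le\sum_i\sqrt{w_i}\le\|w\|_1$. So if $\|w\|_1\le3n$ and the support of $w$ contains $C$, then

$$\operatorname{err}(K,w)\le\big(12\cdot820\,\varepsilon+2^{-h}\big)\|w\|_1=O(\varepsilon\|w\|_1).\tag{11}$$

For $i\in C$, set $Be_i=e_i$. For $i\notin C$, let $Be_i\in\mathbb R^C$ be the minimizer in $d_i(K,C)$. Set

$$V=(K+I_C)^{1/2}(I-B).$$

Each $|Ve_i|^2$ equals $0$ or $d_i(K,C)$, so $(B,V)$ is a design.

Given a list $T$ of length at most $2s$, let $w_i$ be the multiplicity of $i$ in $T$, plus one if $i\in C$. Then $\|w\|_1\le3s$. Let $z=(I-B)E_Tx$. For $i\notin C$, the entry $z_i$ is a sum of $w_i$ coordinates of $x$. By Cauchy–Schwarz,

$$(D_w+K)[z]\le\sum_{i\notin C,\ w_i>0}z_i^2/w_i+(K+I_C)[z]\le|x|^2+|VE_Tx|^2=G_T[x].$$

Now (1) and (11) give

$$\ell\big((I-B)E_TG_T^{-1/2}\big)\le\operatorname{err}(K,w)=O(\varepsilon s).\qquad\square$$

*The non-negative case.* Suppose the algorithm is correct only when entries never become negative. Then Theorem 2 holds with $O(\varepsilon\sqrt{\log n})$ in place of $O(\varepsilon)$, and only Lemma 1 changes.

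Begin the stream by adding $\lfloor N/2\rfloor$ to every entry. In the last batch remove this offset, and shift $a'$ by the known vector with entries

$$\sqrt{2\ln(100n)}\,(\sqrt{w_i}+\sigma/\theta)+1/\theta .$$

The stream is then non-negative except with additional probability $0.02$. A success probability of $0.60$ still suffices for (b). The shift has $L_1$ norm $O(\|w\|_1\sqrt{\log n})$, which accounts for the loss.

### 4.3. The space needed for a norm

Theorems 1 and 2, with $s=\max(1,|C|)$, give the universality statement.

**Corollary 1.** *Let $0<\varepsilon_0\le1/2$ and $N=\lceil(n/\varepsilon_0)^c\rceil$ for a constant $c\ge c_0$. For every $S$-bit algorithm there is a calibrated sample of $O(S\log^5(n/\varepsilon_0))$ bits that achieves error $O(\varepsilon)$ in every norm in which the algorithm achieves an error $\varepsilon\ge\varepsilon_0$. Its estimate does not depend on the norm, and has $O(S\log^3(n/\varepsilon_0))$ nonzero entries.*

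The last claim holds because $\hat a$ is supported on $C$ and the sampled items.

From here on, $0<\varepsilon\le1/2$ and $N=\lceil(n/\varepsilon)^c\rceil$ for a constant $c\ge c_0$. For a fixed norm, let $S^*(\varepsilon)$ be the least number of bits with which error $\varepsilon$ can be achieved. Let $s^*(\varepsilon)$ be the least $s\ge1$ for which some design of size $s$ has $\rho_s\le\varepsilon$. Taking $B=I$ shows that $s^*(\varepsilon)\le n$.

**Theorem 3.** *There is an absolute constant $c_1$ such that, for every norm,*

$$\Omega\!\left(\frac{s^*(c_1\varepsilon)}{\log^3(n/\varepsilon)}\right)\le S^*(\varepsilon)\le O\big(s^*(\varepsilon/c_1)\log^2(n/\varepsilon)\big).$$

**Proof.** The lower bound is Theorem 2 with $\varepsilon_0=\varepsilon$. The upper bound is Theorem 1. $\square$

## 5. Applications of calibrated samples

In this section $\tilde O$ and $\tilde\Theta$ hide powers of $\log(n/\varepsilon)$. In each lower bound, $C$ and $(B,V)$ come from Theorem 2 with $\varepsilon_0=\varepsilon$, so it suffices to bound $\max(1,|C|)$ from below.

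### 5.1. Space proportional to $1/\varepsilon$

Define the *width* of a norm by

$$\omega=\inf\{\ell(H^{-1/2}) : H\succ0,\ H_{ii}\le1\text{ for all }i\}.$$

Given such an $H$, take $B=0$ and $V=\sqrt\beta\,H^{1/2}$. Since $H[E_Tx]\le G_T[x]/\beta$, (1) gives

$$\rho_s(B,V)\le\ell(H^{-1/2})\big/(s\sqrt\beta).\tag{12}$$

Hence every norm has $S^*(\varepsilon)=\tilde O(1+\omega/\varepsilon)$. With $H=I$, this recovers the count-min rate in the maximum norm. The same design gives this rate for each single query of Euclidean length at most one.

The width is also necessary when the same guarantee is wanted for each of many groups, such as one histogram per network source. Split $a$ into $g$ blocks $a^1,\dots,a^g\in\mathbb R^k$. Given a norm on $\mathbb R^k$, the *grouped norm* is $\max_j\|a^j\|$. Point queries are the case $k=1$.

**Theorem 4.** *There is an absolute constant $c_2>0$ such that, for every norm on $\mathbb R^k$ of width $\omega$, the grouped norm has*

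$$S^*(\varepsilon)=\tilde\Theta(\omega/\varepsilon)\qquad\text{whenever }\varepsilon\le c_2\omega/k\text{ and }g\ge\omega/\varepsilon .$$

**Proof.** Use the same $H$ in every block. By Gaussian concentration, the grouped norm has width $O(\omega\sqrt{\log 2g})$. Now (12) gives the upper bound.

For the lower bound, we are done if $|C|\ge g$. Otherwise some block is disjoint from $C$. Let $T$ list its $k$ items, and let $s=\max(|C|,k)$. On this block, $(I-B)E_Tx$ equals $x$. The diagonal entries of $G_T$ are at most $2$, so

$$\omega/\sqrt2\le s\rho_s(B,V)=O(\varepsilon s).$$

For small $c_2$ this forces $s>k$. Hence $|C|=s=\Omega(\omega/\varepsilon)$. $\square$

### 5.2. Matrices and graphs

Let $a$ be a $d\times d$ matrix whose entries are updated. For an adjacency matrix, $\|a\|_1$ counts the edges. The Schatten $p$-norm $\|\cdot\|_{S_p}$ is the $L_p$ norm of the singular values.

**Theorem 5.** *For $2\le p\le\infty$, recovery in the Schatten $p$-norm has*

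$$S^*(\varepsilon)=\tilde\Theta\Big(\min\Big\{\varepsilon^{-2},\ \big(d^{1/2-1/p}/\varepsilon\big)^{p/(p-1)},\ d^2\Big\}\Big).$$

*For the spectral norm this is $\tilde\Theta(\min\{\varepsilon^{-2},\sqrt d/\varepsilon,d^2\})$.*

**Proof.** The upper bound $d^2$ comes from storing $a$. For the others, take $B=0$ and $V=\sqrt\beta I$. The Gaussian matrix in (4) has expected Frobenius norm at most $\sqrt{2s}$. By (12), its expected spectral norm is at most $2\sqrt{d/\beta}$. We have

$$\|z\|_{S_p}\le\|z\|_{S_2}^{2/p}\,\|z\|_{S_\infty}^{1-2/p}\le\|z\|_{S_2}.$$

So Hölder's inequality gives

$$\rho_s=O\big(\min\{s^{-1/2},\ s^{1/p-1}(d/\beta)^{1/2-1/p}\}\big),$$

and Theorem 1 applies.

For the lower bound, assume $|C|\le d^2/2$. Put $s=\max(1,|C|)$, $r=\min(s,d)$ and $k=\lfloor s/r\rfloor\le r$. By averaging, some $k\times r$ submatrix has at least half of its cells outside $C$. Let $T$ list those cells. With the same Gaussian vector $g$, form the two matrices

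$$z=(I-B)E_TG_T^{-1/2}g,\qquad y=E_Tg .$$

The range of $B$ is orthogonal to $y$. By Jensen's inequality,

$$\mathsf E\langle z,y\rangle=\operatorname{tr}G_T^{-1/2}\ge|T|/\sqrt2=\Omega(kr).$$

The matrix $y$ has rank at most $k$ and expected spectral norm $O(\sqrt r)$. Its expected norm dual to $S_p$ is therefore $O(k^{1-1/p}\sqrt r)$. By the variance bound of Section 2, the root mean square of a Gaussian norm is at most a constant times its mean. Duality and Cauchy–Schwarz now give

$$\mathsf E\|z\|_{S_p}=\Omega(k^{1/p}\sqrt r).$$

The left side is $O(\varepsilon s)$. If $s\le d$, this yields $s=\Omega(\varepsilon^{-2})$. Otherwise it yields $s^{1-1/p}=\Omega(d^{1/2-1/p}/\varepsilon)$. $\square$

## 6. Comparison of sketch techniques

Table 1 compares summaries with error $\varepsilon\|a\|_1$. The closest streaming result is that of Bulánek et al. [4], who apply a count sketch [5] to one factor of the query matrix. Their lower bounds concern prefix sums and quantiles. For point and range queries, the specialized sketches have better logarithmic factors and much faster updates than ours. We know of no earlier characterization for arbitrary norms, or of a summary shown to match a given algorithm in all norms at once.

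**Table 1.** Space for error $\varepsilon\|a\|_1$, with logarithmic factors omitted.

| Method | Guarantee | Space |
|---|---|---|
| Count-min sketch [6] | Point and range queries | $1/\varepsilon$ |
| Factorization $Q=A_1A_2$ [4] | Any one row of $Q$ | $\lVert A_1\rVert_{2\to\infty}\lVert A_2\rVert_{1\to1}/\varepsilon+(\lVert A_1\rVert_{\infty\to\infty}\lVert A_2\rVert_{1\to1}/\varepsilon)^{2/3}$ |
| Signed sample [10] | Any one bounded query | $1/\varepsilon^2$ |
| Calibrated sample | Any norm | $s^*(\Theta(\varepsilon))$, which is necessary |

Up to logarithmic factors, the familiar guarantees correspond to simple designs.

- Plain sampling has $B=V=0$.
- Exact counters, such as a fixed histogram, give the matrix $B$.
- Hashing items into buckets corresponds to $B=0$, with $V$ a multiple of the identity.
- Dyadic ranges and the factorizations of [4] correspond to $B=0$, with $V^{\mathsf T}V$ a multiple of $A_2^{\mathsf T}A_2$.

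Several ingredients come from elsewhere. Reweighting a sample to match auxiliary totals is the calibration method of survey statistics [7]. Ridge weights on random points are analyzed for kernel quadrature by Bach [3]. Estimating a residual from a Gaussian projection, and proving lower bounds with Gaussian inputs, go back to work of Mathé [16] and Heinrich [8] on Monte Carlo approximation. The upper bound (12) is in the spirit of their methods. Kunsch, Novak and Wnuk [13] use Gaussian mixtures for lower bounds on recovering summable sequences.

Lemma 1 belongs to the line of reductions from streaming algorithms to linear sketches [9,11,15]. In particular, conditioning on the states between many independent batches appears in [9], and streams of polynomial length are treated in [11]. We included a proof because we need a specific Gaussian form. Those reductions leave an arbitrary random sketch with an arbitrary decoder. The new step is Lemma 2, which leads to a fixed design and an explicit decoder.

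Finally, Andoni, Krauthgamer and Razenshteyn [2] relate sketches for the *value* of a norm to embeddings. That task differs from recovering the vector.

## 7. Conclusions

For recovery with error proportional to $\|a\|_1$, every turnstile algorithm can be replaced by a calibrated sample. The cost is a constant factor in error and logarithmic factors in space. Finding the best sketch for a norm thereby becomes the problem of minimizing the Gaussian average (4).

Three questions remain. The first is for which norms a good design can be computed and updated quickly. The second is whether the factor $\sqrt{\log n}$ in the non-negative case can be removed. The third is whether there is a similar universal summary for error proportional to $\|a\|_p$ with $p>1$.

## References

[1] T.W. Anderson, The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, Proc. Amer. Math. Soc. 6 (1955) 170–176.

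[2] A. Andoni, R. Krauthgamer, I. Razenshteyn, Sketching and embedding are equivalent for norms, in: STOC, 2015.

[3] F. Bach, On the equivalence between kernel quadrature rules and random feature expansions, J. Mach. Learn. Res. 18 (2017).

[4] J. Bulánek, R. Kumar, R. Meka, J. Nelson, T. Sarlós, A matrix factorization approach in turnstile streaming, arXiv:2607.28819, 2026.

[5] M. Charikar, K. Chen, M. Farach-Colton, Finding frequent items in data streams, in: ICALP, 2002.

[6] G. Cormode, S. Muthukrishnan, An improved data stream summary: the count-min sketch and its applications, J. Algorithms 55 (2005) 58–75.

[7] J.-C. Deville, C.-E. Särndal, Calibration estimators in survey sampling, J. Amer. Statist. Assoc. 87 (1992) 376–382.

[8] S. Heinrich, Lower bounds for the complexity of Monte Carlo function approximation, J. Complexity 8 (1992) 277–300.

[9] K. Hosseini, S. Lovett, G. Yaroslavtsev, Optimality of linear sketching under modular updates, in: CCC, 2019.

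[10] R. Jayaram, D.P. Woodruff, Perfect $L_p$ sampling in a data stream, in: FOCS, 2018; arXiv:1808.05497.

[11] C. Jiang, Y. Liu, H. Yu, Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams, preprint, 2026.

[12] D.M. Kane, J. Nelson, D.P. Woodruff, On the exact space complexity of sketching and streaming small norms, in: SODA, 2010.

[13] R.J. Kunsch, E. Novak, M. Wnuk, Randomized approximation of summable sequences: adaptive and non-adaptive, J. Approx. Theory 304 (2024).

[14] M. Ledoux, M. Talagrand, Probability in Banach Spaces, Springer, 1991.

[15] Y. Li, H.L. Nguyen, D.P. Woodruff, Turnstile streaming algorithms might as well be linear sketches, in: STOC, 2014.

[16] P. Mathé, Random approximation of Sobolev embeddings, J. Complexity 7 (1991) 261–281.

[17] J.A. Tropp, An introduction to matrix concentration inequalities, Found. Trends Mach. Learn. 8 (2015) 1–230.
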